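\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbf{P}}
\DeclareMathOperator{\E}{\mathbf{E}}
\newcommand{\diff}{\mathop{}\!\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\title{How many replicas does the Poisson Hypothesis need\\ in a long concatenation of exponential loss nodes?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Replica-mean-field limits justify the Poisson Hypothesis for networks of fixed size. They do not say how many replicas a large network requires, or how far the prediction is from the original network. We answer both questions for a stationary line of $K$ exponential loss nodes of capacity $b$ with Poisson input. For $b\geq2$, we give an explicit equivalent of the throughput as $K\to\infty$, uniformly in the input rate and in the number $M\geq1$ of replicas. For $b=1$, the same formula holds up to constant factors. When the input rate is fixed and $M\to\infty$, the Poisson Hypothesis predicts the throughput with vanishing relative error if and only if $K=o(M^2)$ for $b=1$, if and only if $\log K=o(M^2)$ for $b=2$, and at every depth for $b\geq3$. The case $M=1$ is the original network. For $b=2$ and a fixed input rate, its throughput is equivalent to $(\sqrt3\log K/(2\pi K))^{1/2}$. This proves, in this model, the logarithmic correction predicted for three-body reactions in one dimension.
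\end{abstract}

\section{Introduction}

\subsection*{Motivation}
The Poisson Hypothesis, which goes back to Kleinrock \cite{Kle}, computes the behavior of a network by replacing the input of each node with a Poisson process of the same rate. The replica-mean-field construction gives this computation a physical meaning: one takes $M$ copies of the network and sends each interaction to a randomly chosen copy. Such systems have been studied in queueing theory \cite{RS,RSV,PRSV} and in neuroscience \cite{BT,Dav1}. Convergence to the Poisson regime as $M\to\infty$ is the subject of \cite{BDT} for fragmentation-interaction-aggregation processes in discrete time, and of Davydov's paper \cite{Dav2} in continuous time.

In these limit theorems the underlying network is fixed. The approximation is most needed when that network is large, and small errors can then accumulate along long paths. One would like to know how $M$ must grow with the network for the prediction to remain correct. One would also like to know what replaces the prediction when $M$ is too small, and in particular when there is a single copy.

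We settle these questions for a finite-capacity version of the concatenation queueing network that appears as an example in \cite{Dav2}. A node holds at most $b$ customers, so a loss is caused by a meeting of $b+1$ of them. The Poisson Hypothesis overlooks the fact that these customers cannot all have met upstream, since one of them would then have been lost. For $b\geq2$, we prove that this is the only correction at first order, whatever the number of replicas. The relative positions of $b+1$ customers form a $b$-dimensional random walk, which accounts for the three cases $b=1$, $b=2$ and $b\geq3$.

The closest earlier results concern coalescing random walks. Bramson and Griffeath \cite{BG} found their density on $\mathbb Z^d$, and Arratia \cite{Arr} found Poisson limits for $d\geq2$. Van den Berg and Kesten \cite{BK1,BK2} made rigorous the idea of correcting a mean-field rate equation by an escape probability, and we borrow that idea. Their method was extended to two-body reactions in the plane in \cite{LTZ}, and to reactions with a higher threshold in high dimension by Stephenson \cite{Ste}. In one dimension, physicists have predicted a logarithmic correction for three-body reactions and mean-field exponents for reactions of higher order \cite{KMOR,Lee}. We know of no earlier proof of these predictions. In queueing theory, a similar distinction between buffer sizes arises in the work of Choi and Mom\v cilovi\'c \cite{CM} on the critical input rate of a line of finite-buffer queues. The scale $M^2$ for $b=1$ is familiar from one-dimensional stepping stone models \cite{DR}.

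Our proof avoids the long-time variance estimate on which the method of \cite{BK1,BK2} rests. The upper bound on the throughput follows from Jensen's inequality. For the lower bound, we use a contraction property to replace the flow by an exact Poisson process at finitely many depths.

The remainder of this section defines the model and states the result. Section 2 contains the main proof. Section 3 treats the statements that are specific to capacity one.

\subsection*{Concatenation networks with finite capacity}
Fix an integer $b\geq1$.

\begin{definition}\label{def:rmf}
Let $M,K\geq1$ and $a>0$. The \emph{$M$-replica concatenation network} consists of $K$ layers of $M$ nodes, with the following dynamics.
\begin{itemize}
\item The nodes of layer $1$ receive independent Poisson flows of customers of rate $a$.
\item A customer stays at a node for an independent exponential time of mean $1$. It is then sent to an independent uniform node of the next layer, or leaves if it was in layer $K$.
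\item A customer who arrives at a node that already holds $b$ customers is lost.
\end{itemize}
We consider this finite Markov chain in its stationary regime. The \emph{throughput} $\theta_k=\theta_k^M$ is the departure rate of a node of layer $k$, and $\theta_0=a$.
\end{definition}

As in \cite{Dav2}, the state of a node is the stochastic intensity of its departure process, and it decreases by one at each departure. Thus $\theta_k$ is also the mean occupancy for $k\geq1$. It is nonincreasing in $k$ and does not depend on $K\geq k$. Our model differs from the example in \cite{Dav2} in three ways: aggregation saturates at $b$, the line is open, and a customer may remain in its own replica. The last convention is that of \cite{RSV}. It makes $M=1$ the original network.

\begin{definition}
The throughput under the \emph{Poisson Hypothesis} is given by $\tilde\theta_0=a$ and Erlang's loss formula:
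\[
\tilde\theta_{k+1}=\tilde\theta_k\Big(1-\frac{\tilde\theta_k^b/b!}{\sum_{j=0}^b\tilde\theta_k^j/j!}\Big).
\]
\end{definition}

This sequence decreases to $0$, and $\tilde\theta_{k+1}^{-b}-\tilde\theta_k^{-b}\to1/(b-1)!$. For fixed $a$, it follows that
\begin{equation}\label{eq:PH}
\tilde\theta_K\sim\big((b-1)!/K\big)^{1/b}.
\end{equation}

\subsection*{The main result}
Write $p=b+1$ and define
\[
v_i=\frac{(pi)!}{(i!)^p\,p^{pi}},\qquad V(n)=\sum_{i=1}^nv_i,\qquad U(n)=U_M(n)=1+\frac{V(n)}{M^b}.
\]
Stirling's formula gives $v_i\sim\sqrt p\,(2\pi i)^{-b/2}$. Hence $V(n)\sim2\sqrt{n/\pi}$ for $b=1$, $V(n)\sim\frac{\sqrt3}{2\pi}\log n$ for $b=2$, and $V(\infty)<\infty$ for $b\geq3$. Set
\[
\Theta=\Theta(M,K,a)=\Big(a^{-b}+\frac{K}{(b-1)!\,U_M(K)}\Big)^{-1/b}.
\]

\begin{theorem}\label{th:main}
The network of Definition \ref{def:rmf} has the following properties.
\begin{enumerate}
\item If $b\geq2$, then
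\[
\lim_{K\to\infty}\ \sup_{M\geq1,\ a>0}\Big|\frac{\theta_K^M}{\Theta(M,K,a)}-1\Big|=0.
\]
\item If $b\geq2$, the total departure process of layer $K$ has a stationary coupling with a Poisson process of rate $M\Theta$ in which the symmetric difference has intensity $o(M\Theta)$ as $K\to\infty$, uniformly in $M$ and $a$.
\item If $b=1$, there are constants $c,C>0$ such that $c\,\Theta\leq\theta_K^M\leq C\,\Theta$ for all $M,K,a$. Moreover, let $a$ be fixed, $K\to\infty$ and $M=M(K)$. Then $K\theta_K^M\to1$ if and only if $K/M^2\to0$. If $K/M^2\to\infty$, then $M\theta_K^M\sim(\pi K)^{-1/2}$.
\item Let $a$ be fixed, $M\to\infty$ and $K=K(M)\geq1$. Then $\theta_K^M/\tilde\theta_K\to1$
\begin{itemize}
\item if and only if $K=o(M^2)$, when $b=1$;
\item if and only if $\log K=o(M^2)$, when $b=2$;
\item for every choice of $K(M)$, when $b\geq3$.
\end{itemize}
\end{enumerate}
\end{theorem}

In the two examples below, $a$ is fixed and $K\to\infty$.

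\begin{example}
For $b=2$ we have, uniformly in $M$,
\[
\theta_K^M\sim\frac1{\sqrt K}\Big(1+\frac{\sqrt3}{2\pi}\,\frac{\log K}{M^2}\Big)^{1/2}.
\]
When $\log K\gg M^2$, the $M$ replicas together carry, to first order, the same traffic as the original network alone.
\end{example}

\begin{example}
For $b\geq3$, the original network satisfies $\theta_K^1/\tilde\theta_K\to(1+V(\infty))^{1/b}>1$. By statement 2, its output rescaled to unit rate converges in total variation on bounded intervals to a Poisson process. Thus the flows become Poisson, yet the Poisson Hypothesis gives the wrong throughput. The losses are decided by rare clusters, which this mode of convergence does not detect.
\end{example}

The proof uses the exponential law of the holding times in an essential way. For $b=1$ and $K$ of order $M^2$, we do not identify the asymptotic constant.

\section{Proof of the theorem}

The constants $c,C>0$ depend only on $b$. We treat the layer index as time and real time as space. Customers then perform random walks on $\R$ with exponential steps, and stationarity becomes translation invariance.

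\subsection*{Properties of the replica-mean-field flows}
A \emph{flow} is a simple stationary point process $\Psi$ on $\R$ with finite intensity, denoted by $|\Psi|$. We write $\Pi_\lambda$ for a Poisson flow of rate $\lambda$.

To feed $\Psi$ into a layer, attach an independent holding time and node to each point. Its \emph{free sojourn} is the interval that it would spend in the layer if it were accepted. Given $\Psi$, no free sojourn covers $0$ with probability $\prod_{x\in\Psi,\,x<0}(1-e^x)>0$. By Poincar\'e recurrence, the event that infinitely many negative integers are uncovered also has positive conditional probability. It is a tail event for the holding times, so it is almost sure. The layer is empty at the uncovered times, and this determines its evolution on all of $\R$.

We denote the output flow by $T\Psi$. On any bounded interval, it agrees for large $t$ with the output of the layer started empty at time $-t$. The departures from layer $k$ form the flow $\Phi_k=T^k\Pi_{Ma}$, and $|\Phi_k|=M\theta_k$.

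For two flows, let
\[
\Delta(\Psi',\Psi)=\inf|\Psi'\setminus\Psi|,
\]
where the infimum is over jointly stationary couplings. Clearly $|\Psi'|\leq|\Psi|+\Delta(\Psi',\Psi)$. Gluing two couplings, conditionally independently given their common flow, shows that $\Delta$ satisfies the triangle inequality.

\begin{lemma}\label{lem:contr}
For all flows, $\Delta(T\Psi',T\Psi)\leq\Delta(\Psi',\Psi)$. In particular, $\theta_k$ is nondecreasing in $a$.
\end{lemma}
\begin{proof}
When a customer arrives at a full node, the $p$ customers involved have independent exponential residual times. The law of the output is therefore the same whichever of them is removed, provided the choice ignores those times.

Suppose that $\Psi\subset\Psi''$. In the layer fed by $\Psi''$, remove a customer of $\Psi''\setminus\Psi$ whenever there is one among the $p$, and remove the newcomer otherwise. The customers of $\Psi$ then evolve exactly as they would alone. This gives a stationary coupling with $T\Psi\subset T\Psi''$ and $|T\Psi''\setminus T\Psi|\leq|\Psi''\setminus\Psi|$.

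For an arbitrary coupled pair, take $\Psi''=\Psi\cup\Psi'$. Then $\Delta(T\Psi',T\Psi'')=0$ and $\Delta(T\Psi'',T\Psi)\leq|\Psi'\setminus\Psi|$, and the triangle inequality concludes the proof.
\end{proof}

A flow $\Psi$ is \emph{regular} if, for every $r\geq1$, its $r$th factorial moment measure is at most $(r|\Psi|)^r$ times Lebesgue measure. Poisson flows are regular, and independent thinning preserves regularity. Product bounds of the following kind play a similar role in \cite{BK2}.

\begin{lemma}\label{lem:reg}
Every $\Phi_k$ is regular.
\end{lemma}
\begin{proof}
Give the customers independent uniform colors in $\{1,\dots,r\}$, without changing the dynamics. Let $\xi^l$ be the vector of occupancies of color $l$. We couple it with a vector $\eta^l$ such that $\xi^l\leq\eta^l\leq b$.

Each attempted arrival or move of a customer of color $l$ is also attempted in $\eta^l$. The $\eta^l(z)-\xi^l(z)$ surplus customers at a node $z$ move on their own. Further external arrivals bring the input rate of $\eta^l$ up to $a$ per node. An arrival in $\eta^l$ at $z$ is lost only if $\eta^l(z)=b$. A common arrival changes $\eta^l(z)$ to $\min(\eta^l(z)+1,b)$, and changes $\xi^l(z)$ to at most $\min(\xi^l(z)+1,b)$. The order is therefore preserved.

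Take a stationary version of this finite chain. No transition affects two of the $\eta^l$, and each has the rates of Definition \ref{def:rmf}. They are thus independent stationary copies of the network. Moreover, the departures from layer $k$ in $\eta^l$ contain the points $\Phi_k^l$ of color $l$. The colors of the points of $\Phi_k$ are independent and uniform, so its factorial moment measure gives $B_1\times\dots\times B_r$ the mass
\[
r^r\E\prod_{l=1}^r\Phi_k^l(B_l)\leq r^r\prod_{l=1}^r\big(|\Phi_k|\operatorname{Leb}(B_l)\big).\qedhere
\]
\end{proof}

We also record the usual limit at fixed depth.

\begin{lemma}\label{lem:fixed}
For fixed $k$ and $a$, $\theta_k^M\to\tilde\theta_k$ as $M\to\infty$.
\end{lemma}
\begin{proof}
Assume inductively that $\Phi_{k-1}/M$ converges in probability to $\tilde\theta_{k-1}\operatorname{Leb}$. Since the routing choices are independent, the inputs of two given nodes of layer $k$ converge in law to independent Poisson processes of rate $\tilde\theta_{k-1}$. In the coupling of Lemma \ref{lem:contr}, emptying a node at time $-t$ changes its occupancy at time $0$ with probability at most $be^{-t}$. The two occupancies therefore converge to independent variables with Erlang's stationary law, whose mean is $\tilde\theta_k$. The average occupancy of the layer thus tends to $\tilde\theta_k$ in $L^2$. As the total occupancy is the stochastic intensity of $\Phi_k$, we get $\Phi_k/M\to\tilde\theta_k\operatorname{Leb}$.
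\end{proof}

\subsection*{Collisions of free customers}
A \emph{free} customer follows its holding times and routing choices and is never lost. At time $t$ after entering the first layer, it is in the $i$th layer with probability
\[
f_i(t)=\frac{t^{i-1}e^{-t}}{(i-1)!}\,\mathbf 1_{\{t>0\}}.
\]
This is also the density of the time needed to cross $i$ layers. It is unimodal, and $\|f_i\|_\infty\leq i^{-1/2}$.

We say that $p$ free customers \emph{collide} in a layer if they are at one of its nodes at the same time. A collision lasts an exponential time of mean $1/p$, and after it begins the relative motion starts afresh. Let $q(l)$ be the probability that it is followed by no collision in the next $l$ layers. Then $q$ is nonincreasing and $q(0)=1$. Put
\[
Q(n)=\sum_{l=0}^{n-1}q(l).
\]
The probability of a collision in a layer is $p$ times the expected time spent together in it. Decomposing according to the last collision, we find that customers entering at times $x_1,\dots,x_p$ collide within $n$ layers with probability
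\begin{equation}\label{eq:h}
h_n(x_1,\dots,x_p)=\frac p{M^b}\sum_{i=1}^nq(n-i)\int\prod_{l=1}^pf_i(t-x_l)\diff t.
\end{equation}
In particular,
\begin{equation}\label{eq:cap}
\int h_n(0,x_2,\dots,x_p)\diff x_2\cdots\diff x_p=pM^{-b}Q(n).
\end{equation}

Since $p\int f_{i+1}^p=v_i$, the same decomposition started from a collision gives
\[
q(n)+M^{-b}\sum_{i=1}^nv_i\,q(n-i)=1.
\]
Monotonicity of $q$ gives the first bound below. Summing the identity over $0,\dots,n-1$ gives the lower bound on $Q$:
\begin{equation}\label{eq:Q}
q(n)\leq\frac1{U(n)},\qquad\frac n{U(n)}\leq Q(n)\leq\sum_{l=0}^{n-1}\frac1{U(l)}.
\end{equation}

Call a sequence of pairs $(M,n)$ \emph{admissible} if $n\to\infty$ and, in the case $b=1$, $n/M^2\to0$. For $b\geq2$ there is no condition on $M$. Our error term will be
\[
R(\theta,n)=\frac1{M\theta\sqrt n}+\sum_{j=2}^b\theta^{p-j}\Big(1+M^{1-j}\sum_{l=1}^nl^{(1-j)/2}q(l-1)\Big).
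\]

\begin{lemma}\label{lem:R}
Along an admissible sequence, $Q(n)\sim n/U(n)$ and $U(\lfloor sn\rfloor)\sim U(n)$ for each $s\in(0,1]$. If moreover $\theta^bQ(n)$ stays bounded away from $0$ and $\infty$, then $R(\theta,n)\to0$.
\end{lemma}
\begin{proof}
We have
\[
1-\frac{U(\lfloor sn\rfloor)}{U(n)}=\frac{V(n)-V(\lfloor sn\rfloor)}{M^b+V(n)},
\]
which tends to $0$ in each of the three cases. Furthermore, eventually
\begin{equation}\label{eq:slow}
U(n)/U(l-1)\leq C\big(1+\log(n/l)\big),\qquad1\leq l\leq n.
\end{equation}
For $b=2$ this follows from $v_i\leq C/i$. In the other cases $U(n)$ is bounded. Now \eqref{eq:Q} and dominated convergence give $Q(n)\sim n/U(n)$.

Under the last assumption, $\theta$ is of order $(U(n)/n)^{1/b}$.
\begin{itemize}
\item If $b=1$, the sum in $R$ is empty and $M\theta\sqrt n$ is of order $M/\sqrt n\to\infty$.
\item If $b=2$, then $\theta\to0$, and $\sum_{l\leq n}l^{-1/2}q(l-1)\leq C\sqrt n/U(n)$ by \eqref{eq:Q} and \eqref{eq:slow}. Thus $R=\theta+O\big((M^2+V(n))^{-1/2}\big)\to0$.
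\item If $b\geq3$, then $\theta$ is of order $n^{-1/b}$. The first term and the term $j=2$ are $O(n^{1/b-1/2})$, and the others are $O(\theta\log n)$.\qedhere
\end{itemize}
\end{proof}

Now send a flow $\Psi$ through $n$ layers, keeping track of the free trajectories of all its points. An \emph{edge} is a set of $p$ customers whose free trajectories collide in these layers. Its \emph{victim} is the last customer to arrive at its first collision. An edge is \emph{isolated} if it intersects no other edge.

Let $e$ be the intensity of edges, and $e_2$ the intensity of ordered pairs of distinct intersecting edges. To define such an intensity, one assigns a time to each object in a translation-covariant way. By stationarity and Fubini's theorem, the result does not depend on the assignment.

\begin{lemma}\label{lem:block}
Let $|\Psi|=\lambda=M\theta>0$ and $d=\theta^bQ(n)$.
\begin{enumerate}
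\item[(a)] Every lost customer is a victim or belongs to a non-isolated edge. The intensity of losses $\lambda-|T^n\Psi|$ is at most $e$, and is at least the intensity of isolated edges.
\item[(b)] If the $p$th factorial moment measure of $\Psi$ is at most $(M\vartheta)^p\operatorname{Leb}$, then $e\leq M\vartheta^pQ(n)/b!$. If $\Psi$ is Poisson, then $e=\lambda d/b!$.
\item[(c)] If $\Psi$ is regular, then, with $R=R(\theta,n)$,
\[
e\geq(1-CR)\,\lambda d/b!,\qquad e_2\leq C\lambda d\,(d+R).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
A lost customer forms an edge with the $b$ customers who block it. An edge can be charged in this way only once, because all its members must have survived until then. Conversely, every edge contains a lost customer, since no node holds $p$ customers. The members of an isolated edge can only be lost through that edge, so exactly its victim is lost. This proves (a).

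By \eqref{eq:h} and stationarity,
\begin{equation}\label{eq:e}
e=\frac1{b!\,M^b}\sum_{i=1}^nq(n-i)\,\E\sum_{\substack{x_1,\dots,x_p\in\Psi\\\text{distinct}}}\ \prod_{l=1}^pf_i(-x_l).
\end{equation}
This gives (b). The inner sum is at least $\big(\sum_{x\in\Psi}f_i(-x)-bi^{-1/2}\big)_+^p$. By Jensen's inequality, its expectation is at least $\lambda^p\big(1-pb/(\lambda\sqrt i)\big)$. The sequences $q(n-i)$ and $i^{-1/2}$ are oppositely ordered, so $\sum_iq(n-i)i^{-1/2}\leq2Q(n)/\sqrt n$. The lower bound on $e$ follows.

To bound $e_2$, consider two sets $A,B$ of $p$ free customers with $j$ members in common, where $1\leq j\leq b$. For now their entry times are fixed. If both sets are edges, then the first collision of one of them begins no later than the last collision of the other. At the cost of a factor $2$ after integration, we may suppose that the former is $A$.

Let $\tau$ be the time at which the first collision of $A$ in the $n$ layers begins. Let $\sigma_i$ be the time at which the collision of $B$ in layer $i$ begins. These times are infinite if there is no such collision. By the strong Markov property at $\sigma_i$, the event in question has probability
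\[
\sum_{i=1}^nq(n-i)\,\P(\tau\leq\sigma_i<\infty)\leq p\sum_{i=1}^nq(n-i)\,\E\int_\tau^\infty\mathbf 1_{\{B\text{ is at one node of layer }i\text{ at time }t\}}\diff t.
\]

Integrate over the entry times of the members of $B\setminus A$, whose trajectories are independent of those of $A$. Each contributes a factor $M^{-1}\int f_i=M^{-1}$, and the indicator then concerns only $A\cap B$. At time $\tau$, the members of $A\cap B$ are at one node. The expected further time that they spend there together is at most $1$. The expected time that they spend together $l\geq1$ layers later is
\[
M^{1-j}\int f_{l+1}^j\leq M^{1-j}l^{(1-j)/2}.
\]
The integrated probability is therefore at most $p\,\P(\tau<\infty)\,M^{j-p}W_j$, where
\[
W_j=\max_{0\leq n'<n}\Big(q(n')+M^{1-j}\sum_{l=1}^{n'}l^{(1-j)/2}q(n'-l)\Big).
\]

Finally, integrate over the entry times of $A$, one of which is fixed at $0$. Regularity and \eqref{eq:cap} give
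\[
e_2\leq C\sum_{j=1}^b\lambda^{2p-j}M^{-b}Q(n)\,M^{j-p}W_j=C\lambda d\sum_{j=1}^b\theta^{p-j}W_j.
\]
We have $\theta^bW_1=d$. For $j\geq2$, the rearrangement inequality allows us to replace $q(n'-l)$ by $q(l-1)$ in the upper bound. These terms therefore sum to at most $R$.
\end{proof}

Using the first collision of $A$ and the last collision of $B$ produces two escape probabilities from disjoint periods of time. Both are needed when $b=2$.

\subsection*{Upper bound on the throughput}

\begin{lemma}\label{lem:upper}
Along an admissible sequence $(M,K)$, with $a$ varying arbitrarily, $\theta_K\leq(1+o(1))\Theta$.
\end{lemma}
\begin{proof}
Fix a small $\eps>0$, and let $n(\theta)$ be the least $n$ such that $\theta^bQ(n)\geq\eps$. Then $n(\theta)\geq\eps\theta^{-b}$, and the corresponding $d$ lies in $[\eps,\eps+\theta^b]$. For fixed $\theta$, the number $n(\theta)$ is bounded uniformly in $M$, because $Q(n)\geq n/U_1(n)\to\infty$.

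By Lemma \ref{lem:R}, there is $\beta>0$ such that $d\leq2\eps$ and $R(\theta,n(\theta))\leq\eps$ whenever $\theta\leq\beta$ and, if $b=1$, $n(\theta)\leq\beta M^2$. Far enough along our sequence, the last condition holds for all the blocks of layers used below. Lemma \ref{lem:block} then shows that a regular flow $\Psi$ of intensity $M\theta$ satisfies, with $n=n(\theta)$,
\begin{equation}\label{eq:step}
|T^n\Psi|\leq M\theta\Big(1-(1-C\eps)\frac{\theta^bQ(n)}{b!}\Big).
\end{equation}

If $\theta_k>\beta$, thin $\Phi_k$ independently to intensity $M\beta$. Lemmas \ref{lem:contr} and \ref{lem:reg}, together with \eqref{eq:step}, give $\theta_{k+n(\beta)}\leq\theta_k-c\eps\beta$. Since $\theta_1\leq b$, there is $k_0$, depending only on $b$ and $\eps$, such that $\theta_{k_0}\leq\beta$.

Set $k_{j+1}=k_j+n(\theta_{k_j})$. As long as $k_{j+1}\leq K$, we deduce from \eqref{eq:step}, \eqref{eq:Q} and $(1-x)^{-b}\geq1+bx$ that
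\[
\theta_{k_{j+1}}^{-b}-\theta_{k_j}^{-b}\geq(1-C\eps)\frac{Q(k_{j+1}-k_j)}{(b-1)!}\geq(1-C\eps)\frac{k_{j+1}-k_j}{(b-1)!\,U(K)}.
\]
Let $k$ be the last $k_j$ that does not exceed $K$. The remaining layers satisfy
\[
(K-k)/U(K)\leq Q(K-k)<\eps\theta_k^{-b}\leq\eps\theta_K^{-b}.
\]
Summing these bounds and using $\theta_{k_0}\leq a$, we obtain
\[
(1+\eps)\,\theta_K^{-b}\geq a^{-b}+(1-C\eps)\frac{K-k_0}{(b-1)!\,U(K)}.
\]
Let $K\to\infty$ and then $\eps\to0$.
\end{proof}

\subsection*{Poisson approximation bound}
Fix an admissible sequence $(M,K)$, and put
\[
\theta_*=(U(K)/K)^{1/b},\qquad\lambda_*=M\theta_*.
\]
By Lemma \ref{lem:R} and monotonicity of $Q$,
\begin{equation}\label{eq:scale}
\lambda_*\sqrt K\to\infty,\qquad\theta_*^bQ(n)\to s\quad\text{whenever }n/K\to s\in[0,1].
\end{equation}
We show that a block of about $K/J$ layers maps a Poisson flow to another Poisson flow, with an error of second order in $1/J$.

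\begin{lemma}\label{lem:restart}
Fix $z>0$ and an integer $J>z^b$, and let $z'=z-z^p/(b!\,J)$. If $n\sim K/J$, then
\[
\Delta\big(\Pi_{z'\lambda_*},\,T^n\Pi_{z\lambda_*}\big)\leq\big(Cz^{2b+1}J^{-2}+o(1)\big)\lambda_*.
\]
\end{lemma}
\begin{proof}
By \eqref{eq:scale}, we can choose a length $\ell$ and an integer $m$ such that
\[
\lambda_*\ell\to\infty,\qquad\ell/\sqrt m\to0,\qquad m/K\to0.
\]
We count the losses in the first $n-m$ layers, and use the last $m$ layers to restore the Poisson law.

Let $\Psi=T^{n-m}\Pi_{z\lambda_*}$. It is contained in the flow $\Pi^\circ$ of free exit times, which is Poisson of rate $z\lambda_*$. For these $n-m$ layers we have $d\to z^b/J$. Lemmas \ref{lem:R} and \ref{lem:block} give
\[
e=(z-z'+o(1))\lambda_*,\qquad e_2\leq\big(Cz^{2b+1}J^{-2}+o(1)\big)\lambda_*.
\]
Let $X$ count the edges whose victim has its free exit time in $(0,\ell]$. Let $X'$ count the members of non-isolated edges whose free exit time is in $(0,\ell]$. By Lemma \ref{lem:block}(a),
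\[
\Psi(0,\ell]\geq\Pi^\circ(0,\ell]-X-X',\qquad\E X=\ell e,\qquad\E X'\leq p\ell e_2.
\]
The customers with their free trajectories form a marked Poisson process. By Mecke's formula, pairs of disjoint edges contribute exactly $(\E X)^2$ to $\E X^2$. Hence $\operatorname{Var}X\leq\ell(e+e_2)=O(\lambda_*\ell)$. If $\Pi'$ is an independent Poisson flow of rate $z'\lambda_*$, it follows that
\begin{equation}\label{eq:deficit}
\ell^{-1}\E\big(\Pi'(0,\ell]-\Psi(0,\ell]\big)_+\leq\big(Cz^{2b+1}J^{-2}+o(1)\big)\lambda_*.
\end{equation}

Partition $\R$ by an independent, uniformly shifted grid of mesh $\ell$. In each cell, match the points of $\Pi'$ and $\Psi$ in increasing order, as far as possible. The intensity of unmatched points of $\Pi'$ is the left side of \eqref{eq:deficit}.

Now give the points of $\Psi$ their free trajectories through the last $m$ layers. Their displacements are independent with density $f_m$. Displace the points of $\Pi'$ with the same density, using an independent maximal coupling of the final positions for each matched pair. The displaced $\Pi'$ is again Poisson. Since $f_m$ is unimodal, the two points of a matched pair end at different positions with probability at most $\ell\|f_m\|_\infty\leq\ell/\sqrt m\to0$.

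It remains to account for the customers of $\Psi$ lost in these $m$ layers. As $\Psi\subset\Pi^\circ$, parts (a) and (b) of Lemma \ref{lem:block} bound their intensity by $z^p\lambda_*\theta_*^bQ(m)$. This is $o(\lambda_*)$ by \eqref{eq:scale}.
\end{proof}

\begin{lemma}\label{lem:lower}
Along an admissible sequence $(M,K)$, with $a$ varying arbitrarily, $\Delta(\Pi_{M\Theta},\Phi_K)=o(M\Theta)$.
\end{lemma}
\begin{proof}
Passing to a subsequence, assume that $a/\theta_*\to y\in[0,\infty]$. If $y=0$, then $\Theta\sim a$. The free output is Poisson of rate $Ma$, and the losses have intensity at most $Ma^pQ(K)=o(Ma)$. This settles the case $y=0$.

If $y>0$, then $\Theta/\theta_*\to F(y)$, where $F(y)=(y^{-b}+1/(b-1)!)^{-1/b}$. Fix $z_0\in(0,y)$ and $J>z_0^b$, and define $z_{j+1}=z_j-z_j^p/(b!\,J)$. Eventually $\Delta(\Pi_{z_0\lambda_*},\Phi_0)=0$. Divide the $K$ layers into $J$ blocks of nearly equal length. Lemmas \ref{lem:contr} and \ref{lem:restart} and the triangle inequality give
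\[
\limsup\frac{\Delta(\Pi_{M\Theta},\Phi_K)}{\lambda_*}\leq(F(y)-z_J)_++\frac{Cz_0^{2b+1}}J.
\]
The sequence $(z_j)$ is the Euler scheme for $\dot z=-z^p/b!$ on $[0,1]$, so $z_J\to F(z_0)$ as $J\to\infty$. Let $J\to\infty$ and then $z_0\uparrow y$.
\end{proof}

Lemmas \ref{lem:upper} and \ref{lem:lower} show that
\begin{equation}\label{eq:adm}
\theta_K\sim\Theta\quad\text{along every admissible sequence, with $a$ varying arbitrarily.}
\end{equation}
In a coupling given by Lemma \ref{lem:lower}, we then also have
\[
|\Phi_K\setminus\Pi_{M\Theta}|=M\theta_K-M\Theta+|\Pi_{M\Theta}\setminus\Phi_K|=o(M\Theta).
\]
For $b\geq2$, every sequence with $K\to\infty$ is admissible. Statements 1 and 2 follow.

For statement 4, it suffices to consider subsequences along which $K$ is constant or tends to infinity. The first case is Lemma \ref{lem:fixed}. In the second case, if $b\geq2$, statement 1 and \eqref{eq:PH} give
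\[
\theta_K/\tilde\theta_K\sim\big(1+V(K)/M^b\big)^{1/b},
\]
which yields the stated conditions. If $b=1$, the claim follows from \eqref{eq:PH} and statement 3, which we now prove.

\section{Link with coalescing random walks: the example of capacity one}

In this section $b=1$, so $U(n)$ is of order $1+\sqrt n/M$. Instead of removing a blocked customer, let it merge with the customer who blocks it. The network can then be built from arrows. Each node emits arrows at the times of a Poisson process of rate $1$, each arrow points to a uniform node of the next layer, and customers follow the arrows. Any two customers move as independent free customers until they collide, and together afterwards.

\subsection*{The throughput at large depth}
Two customers are \emph{level} when they are in the same layer at the same time. Let $S_n,S_n'$ be independent with density $f_n$. Two customers entering $x>0$ apart are never level in the first $n$ layers with probability
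\[
g_n(x)=\P(|S_n-S_n'|<x)\leq2x\int f_n^2=v_{n-1}x.
\]
Indeed, two free customers keep their order if they are never level, and otherwise both exit orders are equally likely. Once they are level, they avoid a collision in the next $m$ layers with probability $q(m)$. Hence they fail to merge within $n+m$ layers with probability at most $v_{n-1}x+q(m)$.

The points of $\Phi_k$ that merge into a given point of $\Phi_{k+n+m}$ have a last member, and this member does not merge with its successor in $\Phi_k$. Under the Palm law, the mean distance to the successor is at most $1/|\Phi_k|$. Therefore
\begin{equation}\label{eq:gap}
|\Phi_{k+n+m}|\leq v_{n-1}+q(m)|\Phi_k|\leq v_{n-1}+CM|\Phi_k|/\sqrt m.
\end{equation}

By \eqref{eq:adm}, there is $\eta>0$ such that $\theta_K\leq2/K$ for $1/\eta\leq K\leq\eta M^2$ and all $a$. Since $\theta_K$ is nonincreasing and at most $1$, we get $\theta_K\leq C/K$ for all $K\leq3M^2$. For larger $K$, apply \eqref{eq:gap} with $k=M^2$ and $n=m=\lfloor K/3\rfloor$. It gives $|\Phi_K|\leq C/\sqrt K$. In all cases,
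\[
\theta_K\leq\min\big(a,\,CU(K)/K\big)\leq C\,\Theta.
\]
Conversely, lower the input rate to $a'=\min(a,1/(2Q(K)))$. Lemmas \ref{lem:contr} and \ref{lem:block} give $\theta_K\geq a'-a'^2Q(K)\geq a'/2$. Since $Q(K)\leq CK/U(K)$ by \eqref{eq:Q}, we obtain $\theta_K\geq c\,\Theta$.

Now let $a$ be fixed and $K/M^2\to\infty$. Apply \eqref{eq:gap} with $k=m=\lfloor sK\rfloor$ and $n=K-2k$. Its last term is $O(M/(sK))=o(K^{-1/2})$. Letting $s\to0$ afterwards gives $\limsup\sqrt K\,|\Phi_K|\leq\pi^{-1/2}$.

For the matching bound, fix $A>0$ and lower the total input rate to $A/\sqrt K$. Under the Palm law, let $0=x_0<x_1<\cdots$ be the entry times from $0$ on. The output intensity is at least $A/\sqrt K$ times the probability that $x_0$ merges with no $x_j$, $j\geq1$.

Suppose that $x_0$ is never level with $x_1$ but merges with some $x_j$, $j\geq2$. Then $x_j$ has overtaken $x_1$ without merging with it. For two customers entering $x$ apart, the probability of being level without merging within $K$ layers is at most
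\[
g_{K-m}(x)-g_K(x)+q(m).
\]
If $M^2\ll m\ll K$, this tends to $0$ uniformly in $x$, by \eqref{eq:Q} and the central limit theorem. Each fixed $j$ thus makes a vanishing contribution. For $j\geq3$, Chebyshev's inequality bounds the probability that $x_0$ and $x_j$ merge by
\[
\E[2K/x_j^2]=\frac{2A^2}{(j-1)(j-2)},
\]
which is summable. Let $N$ be standard normal and let $\mathcal E$ be an independent exponential variable of mean $1$. Then
\[
\liminf\sqrt K\,|\Phi_K|\geq A\,\P\big(\sqrt2\,|N|<\mathcal E/A\big).
\]
The right side tends to $\pi^{-1/2}$ as $A\to\infty$. Thus $M\theta_K\sim(\pi K)^{-1/2}$.

\subsection*{Failure of the Poisson Hypothesis at the threshold}
For fixed $a$, \eqref{eq:adm} gives $K\theta_K\to1$ when $K\to\infty$ and $K/M^2\to0$. For the converse we need Lemma \ref{lem:reg} with the optimal constant for $r=2$. We adapt the negative correlation argument of Arratia \cite{Arr}. It relies on Harris's theorem \cite{Har}: if a monotone Markov chain on a finite partially ordered set starts from a fixed state and jumps only between comparable states, then increasing functions of its trajectory are positively correlated. See \cite[Section II.2]{Lig} for the version involving several times.

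\begin{lemma}\label{lem:neg}
For $b=1$, the second factorial moment measure of $\Phi_k$ is at most $|\Phi_k|^2\operatorname{Leb}$.
\end{lemma}
\begin{proof}
The case $k=0$ is clear. For $k\geq1$, the points of $\Phi_k$ are the arrows out of layer $k$ that are reached by a customer. By Mecke's formula, it suffices to add two such arrows at given nodes and distinct times, and to show that both are reached with probability at most $\theta_k^2$.

Label a space-time point $+1$ if the path from it leaves by the first added arrow, $-1$ if it leaves by the second, and $0$ otherwise. Backwards in time, the tail of each arrow copies the label of its head, which is $0$ for an ordinary exit. This chain is monotone and changes one coordinate at a time. The added arrows act as deterministic monotone maps, which preserve positive correlations. Harris's theorem therefore applies to the labels.

Let $L_\pm$ be the total time for which the nodes of layer $1$ have label $\pm1$. Given the arrows, the two added arrows are reached independently, with probabilities $1-e^{-aL_\pm}$. The first is increasing in the labels and the second is decreasing, so they are negatively correlated. Each has mean at most $\theta_k$: a single added arrow is reached with probability $\theta_k$, and the other one can only divert paths from it.
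\end{proof}

Lemmas \ref{lem:block} and \ref{lem:neg} give $\theta_{k+n}\geq\theta_k-Q(n)\theta_k^2$. Suppose that $K\to\infty$ with $K\geq x^2M^2$ for some fixed $x\in(0,1]$. Fix an integer $J$, put $n=\lceil K/J\rceil$, and lower the input rate to $1/(2Q(n))$. This rate is eventually less than $a$.

Let $w_0=1/2$ and $w_{j+1}=w_j-w_j^2$. The map $w\mapsto w-w^2$ is increasing on $[0,1/2]$, so $Q(n)\theta_{jn}\geq w_j$ for all $j$. The identity
\[
\frac1{w_{j+1}}=\frac1{w_j}+1+\frac{w_j}{1-w_j}
\]
gives first $1/w_j\geq j+2$, and then $1/w_J\leq J+3+\log J$.

On the other hand, $U(l)\geq1+cx/\sqrt J$ for $l\geq n/2$. By \eqref{eq:Q}, this implies $Q(n)\leq n(1-cx/\sqrt J)$ with a smaller $c$. As $\theta_K\geq\theta_{Jn}$, we conclude that
\[
\limsup\frac1{K\theta_K}\leq\Big(1-\frac{cx}{\sqrt J}\Big)\Big(1+\frac{3+\log J}J\Big).
\]
The right side is less than $1$ for large $J$. By Lemma \ref{lem:contr}, the same bound holds for the original input rate. Hence $\liminf K\theta_K>1$ along any sequence on which $K\to\infty$ and $K/M^2$ is bounded away from $0$. This proves statement 3 and completes the proof of Theorem \ref{th:main}.\qed

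\end{document}
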